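\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\bB{\mathbb{B}}
\def\cR{\mathcal{R}}\def\cI{\mathcal{I}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}
\def\sH{\mathscr{H}}\def\sX{\mathscr{X}}\def\sU{\mathscr{U}}
\def\e{\varepsilon}\def\f{\varphi}\def\La{\Lambda}\def\ka{\kappa}\def\G{\Gamma}
\def\la{\langle}\def\ra{\rangle}\def\1{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf The Cumulative Regret of a Naive Agent\\ in Some Time Inconsistent Problems}
\author{Claude}
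\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the benchmark problem of Karnam, Ma and Zhang, an agent maximizes a utility of a controlled $d'$-dimensional backward SDE. A naive agent keeps her utility fixed and re-optimizes at $N$ dates, each time preferring the new plan to the old one. We ask how large the expected sum of these perceived gains can be when the utility is linear and optimal plans exist. For Lipschitz generators the worst case is of order $\sqrt N$ whenever $d'\ge2$. For linear generators with bounded adapted coefficients and an additive control, the worst case depends on the dimension. It is bounded for $d'=2$, lies between $\sqrt{\log N}$ and a power of $\log N$ for $d'=3$, and equals $N^{1/2-1/(d'-1)}$ up to a logarithmic factor for $d'\ge4$. The examples in the linear case have path dependent rewards, built by optimal transport. The upper bounds rest on an estimate of the discrete It\^o--Tanaka term of a multidimensional It\^o process that is uniform over all $1$-Lipschitz convex functions.
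\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, naive agent, regret, backward SDE, optimal transport, local time.

\smallskip
\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 60H10, 60J55, 49Q22, 52A41

\section{Introduction}

This paper measures how much time inconsistency can accumulate over a fixed horizon in the model of Karnam, Ma \& Zhang \cite{KMZ}.

\medskip
\noindent{\bf I. The question.} The agent of \cite{KMZ} controls a $d'$-dimensional backward SDE (BSDE), whose components we regard as her objectives, and aggregates them by a utility $\f$:
\begin{equation}\label{BSDE}
Y^u_t=\xi+\int_t^Tf(s,Y^u_s,Z^u_s,u_s)ds-\int_t^TZ^u_sdB_s,\qquad V_t:=\esssup_{u\in\sU}\f(Y^u_t).
\end{equation}
For $d'\ge2$ there is in general no comparison principle, and a plan that attains $V_t$ need not attain $V_s$ at a later time $s$. The remedy proposed in \cite{KMZ} is to let the utility evolve. Such a dynamic utility is constructed there for linear $f$ and $\f$, and in \.{I}\c{s}eri \& Zhang \cite{IZ} from a classical solution of a set valued HJB equation. We ask what is at stake for an agent who does not use this remedy.

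Suppose that she is naive in the sense of Strotz \cite{Strotz}. At each date of a partition $\pi:0=t_0<\dots<t_N=T$ she adopts a plan $u^i$ attaining $V_{t_i}$, and at the next date she discards it. We call
\begin{equation}\label{regret}
\cR(\pi):=\sum_{i=0}^{N-1}\E\big[V_{t_{i+1}}-\f(Y^{u^i}_{t_{i+1}})\big]
\end{equation}
her {\it cumulative regret}. Each term is nonnegative, and all terms vanish if optimal plans remain optimal. If she pays for each revision what she thinks it is worth, then $\cR(\pi)$ is the revenue of a ``money pump'' run against her (see e.g.\ Laibson \& Yariv \cite{LY} for this notion). Does $\cR(\pi)$ stay bounded as the partition is refined? If not, how fast can it grow?

It is tempting to answer that it stays bounded. In a time $\delta$ her ranking of plans moves by $\sqrt\delta$, and the loss near a maximum is quadratic, so each term should be of order $\delta$. For linear problems this conclusion is right with two objectives and wrong with three.

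\medskip
\noindent{\bf II. Our main results.} Throughout, $\f$ is linear, so that the inconsistency comes from the dynamics alone. For Lipschitz generators, whenever optimal plans exist, $\cR(\pi)\le C\sqrt N$. Examples with $d'=2$, which depend on $N$, attain this order (Proposition \ref{prop-nonlinear}).

Our main concern is the linear case of \cite[\S5.3]{KMZ}, with a compact control set. There the generator is linear in $(y,z)$ with bounded adapted coefficients, and the control enters through an additive term. Theorems \ref{thm-upper} and \ref{thm-lower} give the following orders for the worst case, where $q$ depends only on $d'$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & lower bound & upper bound\\ \hline
$d'=2$ & & $1$\\
$d'=3$ & $\sqrt{\log N}$ & $(\log N)^q$\\
$d'\ge4$ & $N^{\frac12-\frac1{d'-1}}$ & $N^{\frac12-\frac1{d'-1}}(\log N)^q$
\end{tabular}
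\end{center}
The upper bounds hold for every partition and require no Markov property, nondegeneracy or concavity. The lower bounds, displayed here for uniform partitions, use constant matrices, $d'-1$ Brownian motions and a path dependent reward. At the cost of a logarithm of the rate, squared, one problem serves for all fine partitions. In particular, there is a linear problem with three objectives whose regret tends to infinity as the mesh tends to zero. We do not determine the exact powers of the logarithms.

For $m=d'-1$, the rates $1$, $\sqrt{\log N}$ and $N^{1/2-1/m}$ are $\sqrt N$ times the optimal matching rates in dimension $m$; see Ajtai, Koml\'os \& Tusn\'ady \cite{AKT} and Dudley \cite{Dudley}. We do not use those theorems.

Naive agents in continuous time were studied by Chen \& Zhou \cite{CZ}, who identify the limit of the discretely re-optimized policies in a mean-variance problem. Zhang \cite{Zhang} uses a deterministic instance of \eqref{BSDE} to show that an equilibrium can be dominated by another control. These works concern the policy that is carried out. We know of no earlier study of the growth of \eqref{regret}.

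\medskip
\noindent{\bf III. Our approach.} In the linear case the regret is governed by sums
\[
\sum_i\big[H(x_{t_{i+1}})-H(x_{t_i})-\nabla H(x_{t_i})\cdot(x_{t_{i+1}}-x_{t_i})\big].
\]
Here $x$ is an $m$-dimensional It\^o process that records the relative weights of the objectives, and $H$ is a convex function that describes the future opportunities. For deterministic $H$ this is the discrete form of the increasing term in the It\^o--Tanaka formula, and its mean is bounded; see Carlen \& Protter \cite{CP}, and Davis, Ob\l\'oj \& Siorpaes \cite{DOS} for $m=1$. In our problem $H$ may depend on the whole path of $x$, so we must take a supremum over $H$ inside the expectation.

For $m=1$ the continuous analogue of this supremum is the maximal local time, estimated by Barlow \& Yor \cite{BY}. A related supremum, of local times on curves, is studied by Bass \& Burdzy \cite{BB}. Our estimate for $m\ge2$ (Theorem \ref{thm-S}) appears to be new. Its proof borrows Macbeath regions and their coverings from convex geometry \cite{Macbeath,BL}, a log-Laplace smoothing as in Bubeck \& Eldan \cite{BE}, and the ``broad/narrow'' induction of Bourgain \& Guth \cite{BG}. The lower bound uses Brenier's theorem \cite{Brenier}, in the spirit of Gromov's transport proof of the isoperimetric inequality \cite{MS}.

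We treat general generators in \S2 and reduce the linear case to convex functions in \S3. The lower bounds are proved in \S4, and the upper bounds are completed in \S5 and \S6.

\section{Preliminaries and an Example}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$, and let $\E_t:=\E[\,\cdot\,|\cF_t]$. The control set $U$ is a compact metric space, and $\sU$ is the set of progressively measurable $U$-valued processes. We write $\|\cdot\|_p$ for the $L^p(\P)$ norm, $\bB(y,r)$ for a closed ball, and $|E|$ for the Lebesgue measure of a set. Partitions are deterministic, and $|\pi|$ denotes the mesh. The positive constants $c,C$ may change from line to line.

\begin{assum}\label{ass-f}
The generator $f$ is progressively measurable, continuous in $u$ and uniformly Lipschitz in $(y,z)$. The variable $\xi$ is $\cF_T$-measurable and
\[
\Xi:=|\xi|+\int_0^T\max_{u\in U}|f(t,0,0,u)|dt\in L^2.
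\]
The utility is $\f(y)=a\cdot y$ with $|a|=1$.
\end{assum}

An {\it optimal plan at $t$} is a control with $\f(Y^u_t)=V_t$ a.s. All our bounds on $\cR(\pi)$, upper and lower, hold for every choice of optimal plans in \eqref{regret}.

\begin{prop}\label{prop-nonlinear}
(i) Let Assumption \ref{ass-f} hold, and suppose that optimal plans exist at the dates of $\pi$. Then $\cR(\pi)\le C\|\Xi\|_2\sqrt N$, where $C$ depends only on $T$ and the Lipschitz constant. If $a\cdot f$ does not depend on $z$, then $\cR(\pi)\le C\|\Xi\|_2$.

(ii) For each $n\ge1$ there is a problem with $d'=2$, $d=1$ and $T=2$ such that $\cR(\pi)=c\sqrt n$ for the uniform partition with $2n$ steps. Here $c>0$ is an absolute constant, and $\Xi$ and the Lipschitz constant are bounded uniformly in $n$.
\end{prop}

\begin{proof}
(i) Since $V_{t_i}=a\cdot Y^{u^i}_{t_i}$,
\[
\cR(\pi)=\E[V_T]-V_0+\sum_i\E\int_{t_i}^{t_{i+1}}a\cdot f(s,Y^{u^i}_s,Z^{u^i}_s,u^i_s)ds.
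\]
The standard BSDE estimate gives $\E[\sup_t|Y^u_t|^2+\int_0^T|Z^u_t|^2dt]\le C\|\Xi\|_2^2$ for all $u$. Thus the dependence on $z$ contributes at most $C\|\Xi\|_2\sum_i\sqrt{t_{i+1}-t_i}$, and the rest is at most $C\|\Xi\|_2$.

(ii) Let $\rho:=n^{-1/2}$, $U:=[-1,1]$, $\xi:=0$ and $\f(y):=y_1$. Set $f:=(-\frac\rho2u^2,u)$ for $t>1$ and $f:=(g(y_2,z_2),0)$ for $t\le1$, where
\[
g(y,z):=\max_{|b|\le1}\Big(bz-\frac{b^2}{2\rho}\Big)-\big|\rho z-(1-|y|)^+\big|.
\]
The function $g$ is Lipschitz uniformly in $n$. Moreover $g(y,z)\le\frac\rho2z^2$, with equality if and only if $\rho z=(1-|y|)^+$.

Denote the components of $Y^u$ by $(J,M)$ and the second component of $Z^u$ by $\zeta$. Then $M$ is a martingale on $[0,1]$ with $M_1=\E_1\int_1^2u_sds$. By Jensen's inequality $J_1\le-\frac\rho2M_1^2$, with equality if and only if $u=M_1$ on $(1,2]$. Hence, for $t\le1$,
\[
J_t\le\frac\rho2\E_t\Big[-M_1^2+\int_t^1\zeta_s^2ds\Big]=-\frac\rho2M_t^2\le0.
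\]
Equality holds throughout exactly when $u=M_1$ on $(1,2]$ and
\[
M_t=0,\qquad dM_s=\rho^{-1}(1-|M_s|)^+dB_s\quad\text{on }[t,1].
\]
This SDE has a unique solution, which stays in $U$. So $V_t=0$, and along an optimal plan $J_s=-\frac\rho2M_s^2$ on $[t,1]$. By Brownian scaling each step in $[0,1]$ contributes $\frac\rho2\E[M_{t+\rho^2}^2]=c\rho$. From time $1$ on the optimal plan is $u=0$, and the remaining steps contribute nothing.
\end{proof}

Adding components equal to zero extends (ii) to every $d'\ge2$.

\section{The Linear Case}

\begin{assum}\label{ass-lin}
Assumption \ref{ass-f} holds and, with $z^k$ denoting the $k$-th column of $z$,
\[
f(t,y,z,u)=\alpha_ty+\sum_{k=1}^d\beta^k_tz^k+\gamma(t,u),
\]
where $\alpha,\beta^k$ are bounded progressively measurable $d'\times d'$ matrices.
\end{assum}

Let $d\G_t=\G_t(\alpha_tdt+\sum_k\beta^k_tdB^k_t)$ with $\G_0=I$. The matrix $\G_t$ is invertible, and $\sup_t|\G_t|$ and $\sup_t|\G_t^{-1}|$ have all moments. Define
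\[
X_t:=(\G_t^{-1})^\top a,\qquad h_s(x):=\max_{u\in U}x\cdot\G_s\gamma(s,u).
\]

\begin{lem}\label{lem-rep}
Under Assumption \ref{ass-lin}, optimal plans exist at every date. For any choice of them, $g^i_s:=\G_s\gamma(s,u^i_s)$ belongs to $\partial h_s(X_{t_i})$ for a.e.\ $s>t_i$, and
\begin{equation}\label{rep}
\cR(\pi)=\sum_i\E\int_{t_{i+1}}^T\big[h_s(X_{t_{i+1}})-h_s(X_{t_i})-g^i_s\cdot(X_{t_{i+1}}-X_{t_i})\big]ds.
\end{equation}
\end{lem}

\begin{proof}
It\^o's formula for $\G Y^u$ gives
\begin{equation}\label{linY}
\G_tY^u_t=\E_t\Big[\G_T\xi+\int_t^T\G_s\gamma(s,u_s)ds\Big],
\end{equation}
and $\f(Y^u_t)=X_t\cdot\G_tY^u_t$. By measurable selection there are controls with $X_t\cdot\G_s\gamma(s,u_s)=h_s(X_t)$ a.e.\ on $(t,T]\times\Omega$. These are exactly the optimal plans at $t$, and \eqref{rep} follows.
\end{proof}

By \eqref{linY}, an agent who uses the dynamic utility $\Phi(t,y)=a\cdot\G_ty$ never has any regret. Neither does the naive agent when $d'=1$, since $X$ then has constant sign.

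Let $\sH_m$ be the set of convex $1$-Lipschitz functions on $\R^m$. For a convex function $H$ and a path $x$, put
\[
D_H(y',y):=\max_{g\in\partial H(y)}\big[H(y')-H(y)-g\cdot(y'-y)\big],\qquad
S_\pi(x):=\sup_{H\in\sH_m}\sum_iD_H(x_{t_{i+1}},x_{t_i}).
\]
By compactness $S_\pi$ is an upper semicontinuous function of $(x_{t_i})$. It is translation invariant and positively homogeneous of degree one.

Let $\sX_m$ be the class of continuous $\R^m$-valued semimartingales $x=M+A$ on $[0,1]$, on any filtered probability space, such that
\[
M_0=A_0=0,\qquad d\la M\ra_t=\Sigma_tdt,\qquad\tr\Sigma_t\le1,\qquad|dA_t|\le dt.
\]
Our main estimate, proved in \S5 and \S6, is the following.

\begin{thm}\label{thm-S}
Let $x\in\sX_m$ and $1\le p<\infty$, and let $\pi$ be a partition of $[0,1]$ with $N\ge2$ steps. Then
\[
\|S_\pi(x)\|_p\le C\quad\text{if }m=1,\qquad\|S_\pi(x)\|_p\le CN^{\frac12-\frac1m}(\log N)^q\quad\text{if }m\ge2,
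\]
where $q$ depends only on $m$, and $C$ only on $m$ and $p$.
\end{thm}

\begin{thm}\label{thm-upper}
Let Assumption \ref{ass-lin} hold and let $\pi$ have $N\ge2$ steps. Then
\[
\cR(\pi)\le C\|\Xi\|_2\quad\text{if }d'=2,\qquad\cR(\pi)\le C\|\Xi\|_2N^{\frac12-\frac1{d'-1}}(\log N)^q\quad\text{if }d'\ge3.
\]
Here $q$ depends only on $d'$, and $C$ only on $d,d',T$ and the bounds of $\alpha,\beta$.
\end{thm}

\begin{proof}
Let $m:=d'-1$. We use the homogeneity of $h_s$ to remove one dimension. For $e\in\{\pm e_1,\dots,\pm e_{d'}\}$ consider the cone $K_e:=\{x:x\cdot e>|x|/(2\sqrt{d'})\}$. Choose a smooth map $p_e:\R^{d'}\setminus\{0\}\to e^\perp\cong\R^m$, homogeneous of degree zero, with $p_e(x)=x/(x\cdot e)-e$ on $K_e$.

Let $h$ be the support function of a compact subset of the unit ball, and let $H_e:=h(e+\cdot)\in\sH_m$. For $g\in\partial h(x)$ we have $h(x)=g\cdot x$. If $x,x'\in K_e$, the projection of $g$ on $e^\perp$ lies in $\partial H_e(p_e(x))$, and so
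\[
D_h(x',x)=\max_{g\in\partial h(x)}[h(x')-g\cdot x']\le|x'|\,D_{H_e}(p_e(x'),p_e(x)).
\]
The open cones cover the unit sphere. So if $x,x'$ lie in no common cone, their directions are at distance at least $c$, and in this case we use $D_h(x',x)\le2|x'|$. With $\hat X:=X/|X|$ we obtain
\[
\sum_iD_h(X_{t_{i+1}},X_{t_i})\le C\sup_t|X_t|\,W,\qquad W:=\sum_eS_\pi(p_e(X))+\sum_i|\hat X_{t_{i+1}}-\hat X_{t_i}|^2.
\]
Apply this to a multiple of each $h_s$. Then \eqref{rep} and H\"older's inequality give
\[
\cR(\pi)\le C\,\E\big[\Xi\,\sup_t|\G_t|\,\sup_t|X_t|\,W\big]\le C\|\Xi\|_2\|W\|_4.
\]

The It\^o coefficients of $X$ are bounded by $C|\G_t^{-1}|$, and $|X_t|\ge1/|\G_t|$. Hence those of $\hat X$ and $p_e(X)$ are bounded by $C\zeta$, where $\zeta:=\sup_t|\G_t|^2|\G_t^{-1}|^2$ has all moments. This bounds the last sum in $W$. Now rescale time to $[0,1]$. On $\{\zeta\le2^j\}$ the process $c2^{-j}(p_e(X)-p_e(X_0))$ agrees with an element of $\sX_m$, obtained by truncating its coefficients. Therefore
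\[
\|S_\pi(p_e(X))\|_4\le C\sup_{x\in\sX_m}\|S_\pi(x)\|_8\sum_{j\ge0}2^j\,\P(\zeta>2^{j-1})^{1/8}.
\]
The series converges, and Theorem \ref{thm-S} completes the proof.
\end{proof}

\section{The Lower Bounds}

Let $d=m=d'-1\ge2$, $T=2$ and $U=\bB(0,1)\subset\R^m$. Index the components of $y$ by $0,\dots,m$. Given an $\cF_1$-measurable continuous function $\psi:U\to\R$, consider
\begin{equation}\label{model}
\begin{gathered}
\f(y)=y_0,\qquad\xi=0,\\
f_0=-\sum_{k=1}^mz^k_k+\1_{\{t>1\}}[B_t\cdot u-\psi(u)],\qquad f_k=\1_{\{t>1\}}u_k,\quad1\le k\le m.
\end{gathered}
\end{equation}
Here $\G_ty=(y_0-\sum_kB^k_ty_k,y_1,\dots,y_m)$, so that
\[
X_t=(1,B_t),\qquad h_s(1,x)=\1_{\{s>1\}}H(x),\qquad H(x):=\max_{u\in U}[x\cdot u-\psi(u)].
\]
In words, the agent plans to produce a bundle $u$ after time $1$ at cost $\psi(u)$, and she values it at the current prices $B_t$. Define $\underline D_H$ as $D_H$, with the minimum in place of the maximum. Lemma \ref{lem-rep} gives
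\begin{equation}\label{lowrep}
\cR(\pi)\ge\E\sum_{i:\,t_{i+1}\le1}\underline D_H(B_{t_{i+1}},B_{t_i}).
\end{equation}
Put $r(n):=\sqrt{\log n}$ if $m=2$, and $r(n):=n^{1/2-1/m}$ if $m\ge3$.

\begin{thm}\label{thm-lower}
There are constants $c,C>0$, depending only on $m$, such that the following hold for the problem \eqref{model}.

(i) For each $n\ge2$ there is a cost $\psi$ with $\|\Xi\|_2\le C$ such that $\cR(\pi)\ge c\,r(n)$ whenever $|\pi|\le1/(8n)$.

(ii) There is a single cost $\psi$ with $\|\Xi\|_2\le C$ such that, whenever $|\pi|\le c$,
\[
\cR(\pi)\ge c\,\frac{r(1/|\pi|)}{\log^2r(1/|\pi|)}.
\]
\end{thm}

\begin{proof}
{\it Step 1.} For a convex function $H$, whose Laplacian $\Delta H$ is a nonnegative measure, we claim that
\begin{equation}\label{ABP}
\Delta H(\bB(x,2\rho))\ge c\rho^{m-1}\,|\partial H(\bB(x,\rho))|^{1/m}.
\end{equation}
Subtracting an affine function, assume that $H\ge0=H(x)$. Let $g\in\partial H(\bB(x,\rho))$. Then $H(z)\ge g\cdot(z-x)-\rho|g|$, so $H\ge\rho|g|/2$ on a fixed fraction of the sphere $|z-x|=2\rho$. On this sphere the radial derivative of $H$ is at least $H/(2\rho)\ge0$. The divergence theorem gives $\Delta H(\bB(x,2\rho))\ge c\rho^{m-1}|g|$, which implies \eqref{ABP}.

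\smallskip
{\it Step 2.} Let $\rho:=n^{-1/2}$, $x_k:=B_{k/n}$ and $\cG:=\sigma(x_0,\dots,x_n)$. By Brenier's theorem \cite{Brenier} there is a unique continuous convex $\psi$ on $U$, with $\psi(0)=0$, whose gradient sends the uniform law on $U$ to $\frac1n\sum_{k<n}\delta_{x_k}$. Its Lipschitz constant is at most $\max_k|x_k|$. By uniqueness and the Arzel\`a--Ascoli theorem, $\psi$ depends continuously on $(x_k)$. So it is $\cG$-measurable, and $\Xi\le1+2\sup_t|B_t|$.

If $\nabla\psi(u)=x_l$, then $u\in\partial H(x_l)$. Consequently
\begin{equation}\label{volume}
|\partial H(\bB(x_k,\rho))|\ge|U|\,\frac{\mu_k}n,\qquad\mu_k:=\#\{l\le k:|x_l-x_k|\le\rho\},\quad k<n.
\end{equation}

\smallskip
{\it Step 3.} Call $k$ good if $|x_{k+1}-x_k|\le\rho$. This event has a fixed positive probability and is independent of $\mu_k$. Let $k$ be good, and let $[t,t+\delta]$ be a step of $\pi$ inside the middle half of $[k/n,(k+1)/n]$.

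Given $\cG$, the path on this interval is a Brownian bridge. Hence the pair $(B_t,\delta^{-1/2}(B_{t+\delta}-B_t))$ has conditional density at least $c\rho^{-m}$ on $\bB(x_k,3\rho)\times U$. Since $\underline D_H\ge0$ and $H$ is differentiable a.e.,
\[
\E[\underline D_H(B_{t+\delta},B_t)\,|\,\cG]\ge c\rho^{-m}\int_{\bB(x_k,3\rho)}\int_U\big[H(x+\sqrt\delta v)-H(x)\big]dv\,dx;
\]
the gradient term integrates to zero by symmetry. The inner integral is a constant times $\delta$ times the convolution of $\Delta H$ with a probability density supported in $\bB(0,\sqrt\delta)$. By \eqref{ABP} and \eqref{volume}, the right side is therefore at least
\[
c\rho^{-m}\delta\,\Delta H(\bB(x_k,2\rho))\ge c\,\delta\rho^{-1}(\mu_k/n)^{1/m}.
\]
Since $|\pi|\le1/(8n)$, the steps in each middle half have total length at least $1/(4n)$. Thus
\[
\E\sum_{i:\,t_{i+1}\le1}\underline D_H(B_{t_{i+1}},B_{t_i})\ge c\,n^{\frac12-\frac1m}\cdot\frac1n\sum_{k<n}\E[\mu_k^{1/m}].
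\]
For $m\ge3$ we use $\mu_k\ge1$. For $m=2$, the probabilities of $\{|x_k-x_l|\le\rho\}$ and $\{|x_k-x_l|\le2\rho\}$ are comparable to $1/(1+k-l)$. By independence of increments, $\E[\mu_k]\ge c\log(k+2)$ and $\E[\mu_k^2]\le C\log^2(k+2)$. H\"older's inequality gives
\[
\E[\mu_k^{1/2}]\ge\E[\mu_k]^{3/2}\,\E[\mu_k^2]^{-1/2}\ge c\sqrt{\log(k+2)}.
\]
With \eqref{lowrep} this proves (i).

\smallskip
{\it Step 4.} For $j\ge1$ let $n_j$ be the least integer with $r(n_j)\ge2^j$, and let $\psi_j,H_j$ be the corresponding functions. Take weights $w_j$ proportional to $j^{-2}$ with sum one, and set
\[
H:=\sum_jw_jH_j\in\sH_m,\qquad\psi(u):=\sup_x[x\cdot u-H(x)],\quad u\in U.
\]
Then $H(x)=\max_{u\in U}[x\cdot u-\psi(u)]$. The function $\psi$ is convex and lower semicontinuous, and $-H(0)\le\psi\le\sum_jw_j\psi_j$. The last inequality is an equality for $|u|=1$, because $\lambda-H_j(\lambda u)\uparrow\psi_j(u)$ as $\lambda\to\infty$. Hence $\psi$ is continuous on $U$, and $\Xi$ obeys the same bound as before.

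Directional derivatives are additive, so $\underline D_H=\sum_jw_j\underline D_{H_j}$. By \eqref{lowrep} and Step 3, $\cR(\pi)\ge c2^j/j^2$ whenever $n_j\le1/(8|\pi|)$. The largest such $j$ gives (ii).
\end{proof}

\section{The Upper Bound for Two Objectives}

We shall use the following inequality of Barlow \& Yor \cite{BY}. If $L^*$ is the supremum over all levels of the local time at time $1$ of a real continuous semimartingale $M+A$, then $\|L^*\|_p\le C_p\|\la M\ra_1^{1/2}+\int_0^1|dA|\,\|_p$ for $p\ge1$.

\begin{proof}[Proof of Theorem \ref{thm-S} for $m=1$]
For $H\in\sH_1$ the measure $H''$ has mass at most $2$, and
\[
D_H(y',y)\le\int D^\theta(y',y)H''(d\theta),\qquad D^\theta(y',y):=(y'-\theta)^+\1_{\{y\le\theta\}}+(\theta-y')^+\1_{\{y\ge\theta\}}.
\]
So it suffices to bound $\sup_\theta\sum_iD^\theta(x_{t_{i+1}},x_{t_i})$.

Let $\theta^-_k<\theta\le\theta^+_k$ be consecutive points of $2^{-k}\Z$. Then $D^\theta\le d^{\theta^+_k}+d^{\theta^-_k}+2^{1-k}$, where
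\[
d^b(y',y):=(y'-b)^+-(y-b)^+-\1_{\{y>b\}}(y'-y)\ge0.
\]
For the $i$-th step take $k=k(i)$ with $2^{-k-1}<t_{i+1}-t_i\le2^{-k}$, so that $\sum_i2^{-k(i)}\le2$. Replacing $b$ by $\theta$ in the first two terms of $d^b$ causes a bounded total error, after which these terms telescope. The drift $A$ contributes at most $1$. It remains to bound, for each sign,
\begin{equation}\label{chain}
\sup_\theta\Big|\sum_i\1_{\{x_{t_i}>\theta^\pm_{k(i)}\}}(M_{t_{i+1}}-M_{t_i})\Big|.
\end{equation}

For a dyadic interval $J=(b,b+2^{-k}]$ set
\[
N_{k,J}:=\sum_{i:\,k(i)\ge k}\1_J(x_{t_i})(M_{t_{i+1}}-M_{t_i}).
\]
The points $\theta^\pm_k$ and $\theta^\pm_{k-1}$ differ by $0$ or $2^{-k}$. Telescoping in $k$ therefore bounds \eqref{chain} by
\[
(2\sup_t|x_t|+2)\sup_J|N_{0,J}|+\sum_{k\ge1}\sup_J|N_{k,J}|.
\]
Let $v_{k,J}$ be the quadratic variation of the stochastic integral $N_{k,J}$, so that $\sum_Jv_{k,J}\le1$. The $\frac13$-H\"older seminorm $[x]$ of $x$ has all moments. The occupation times formula gives $v_{k,J}\le L^*(1+2[x])2^{-k/3}$. By the Burkholder--Davis--Gundy inequality, for $p>2$,
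\[
\E\sup_J|N_{k,J}|^p\le C\,\E\sum_Jv_{k,J}^{p/2}\le C\,\E\sup_Jv_{k,J}^{p/2-1}\le C2^{-k(p-2)/6}.
\]
The $L^p$ norms are summable in $k$, which proves the claim.
\end{proof}

\section{The Upper Bound for Three or More Objectives}

In this section $m\ge2$, the constants $c,C$ depend only on $m$, and
\[
\ka_m:=\frac{2m}{m+2}\in[1,2).
\]
We shall show that, up to logarithms, at most $\e^{-\ka_m}$ steps can have $D_H>\e$.

The exponent comes from the following heuristic. Suppose that each of $\rho^{-2}$ steps, of size $\rho$, produces a gain $\e$. Then $\nabla H$ varies by $\e/\rho$ near each step. If it varies in all directions and the steps occur in different places, then $\rho^{-2}(\e/\rho)^m\le C$, that is, $\rho^{-2}\le C\e^{-\ka_m}$. Both assumptions may fail. Where $H$ is flat in some direction we use induction on $m$. Where the path returns to the same place we use martingale cancellation.

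\subsection{Local norms and smoothing}

Fix $H\in\sH_m$. For $y\in\R^m$ and $0<\e\le1$, let $\|\cdot\|_{y,\e}=\|\cdot\|^H_{y,\e}$ be the norm with unit ball
\[
E(y,\e):=\{v:\ |v|\le1,\ H(y+v)+H(y-v)-2H(y)\le\e\}.
\]
The Lipschitz property and convexity give, for $1\le K\le1/\e$,
\begin{equation}\label{norms}
|v|\le\|v\|_{y,\e}\le2|v|/\e,\qquad\|v\|_{y,K\e}\le\|v\|_{y,\e}\le K\|v\|_{y,K\e}.
\end{equation}
Put $\lambda(y,\e):=\min_{|v|=1}\|v\|_{y,\e}\ge1$. We omit $\e$ when it is fixed.

\begin{lem}\label{lem-geom}
(i) If $g\in\partial H(y)$ and $\|v\|_y\le1$, then $0\le H(y+v)-H(y)-g\cdot v\le\e\|v\|_y$.

(ii) If $\|y'-y\|_y\le\frac1{16}$, then $\frac14\|\cdot\|_y\le\|\cdot\|_{y'}\le4\|\cdot\|_y$.

(iii) There is an integer matrix $L$, called a chart at $(y,\e)$, such that $64\|v\|_y\le|Lv|\le C\|v\|_y$ and the last row of $L$ has length at most $C\lambda(y)$.

(iv) There is $c_0\in(0,\frac1{16}]$, depending only on $m$, such that every bounded set $P$ contains finitely many points $y_j$, with charts $L_j$, having the following properties. The sets $y_j+c_0E(y_j)$ are disjoint. The sets $\{y:|L_j(y-y_j)|\le\frac14\}$ cover $P$. No point lies in more than $C$ of the sets $O_j:=y_j+\frac1{16}E(y_j)$.
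\end{lem}

\begin{proof}
Subtracting an affine function does not change the norms, so assume that $H\ge0=H(y)$. Then $H\le\e$ on $y+E(y)$, and (i) follows by convexity.

If $\|y'-y\|_y\le\frac14$ and $\|v\|_y\le\frac14$, then $H(y'\pm v)\le\e/2$, so $v\in E(y')$. Thus $\|\cdot\|_{y'}\le4\|\cdot\|_y$. Under the hypothesis of (ii) this gives $\|y-y'\|_{y'}\le\frac14$, and we may exchange $y$ and $y'$.

John's theorem provides $L_0$ with $\|v\|_y\le|L_0v|\le\sqrt m\|v\|_y$. After multiplication on the left by an orthogonal matrix, the length of its last row is its least singular value. Rounding the entries of $(64+m)L_0$ gives (iii), since $|v|\le\|v\|_y$.

For (iv), take a maximal family in $P$ with the disjointness property. It is finite by \eqref{norms}. For $y\in P$, the set $y+c_0E(y)$ meets some $y_j+c_0E(y_j)$, and (ii) gives $\|y-y_j\|_{y_j}\le17c_0$. This yields the covering if $c_0$ is small. Finally, if $y\in O_j$, then by (ii) the set $y_j+c_0E(y_j)$ lies in $y+E(y)$ and has volume at least $c|E(y)|$. This bounds the overlap.
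\end{proof}

\begin{lem}\label{lem-smooth}
Let $R\ge2$ and $\ell:=\log(2+R/\e)$. There is a smooth $F_\e\in\sH_m$ such that, for $|y|\le R$, $g_0\in\partial H(y)$, $v\in\R^m$ and $k\ge2$,
\begin{gather}
|F_\e(y)-H(y)|\le C\e\ell,\qquad|(\nabla F_\e(y)-g_0)\cdot v|\le C\e\ell\|v\|_y,\label{F0}\\
|\partial_v^kF_\e(y)|\le C_k\e\ell^k\|v\|_y^k,\label{Fk}\\
\partial_v^2F_\e(y)+\e|v|^2\ge c\e\|v\|_y^2.\label{F2}
\end{gather}
Moreover, if $P\subset\bB(0,R-1)$, the points of Lemma \ref{lem-geom}(iv) satisfy
\begin{equation}\label{count}
\sum_j|E(y_j)|\le CR^m,\qquad\sum_j\frac{\e^m}{|E(y_j)|}\le CR^m.
\end{equation}
\end{lem}

\begin{proof}
Let $H^*(g):=\max_{|y|\le R+1}[g\cdot y-H(y)]$ and
\[
F_\e(y):=\e\log\int_{|g|\le1}e^{(g\cdot y-H^*(g))/\e}dg.
\]
For $|y|\le R+1$ the function $w_y(g):=H(y)+H^*(g)-g\cdot y$ is convex, nonnegative and $2(R+1)$-Lipschitz, and it vanishes on $\partial H(y)$. This gives the first bound in \eqref{F0}, in fact for $|y|\le R+1$.

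Let $\nu_y$ be the probability on the unit ball with density proportional to $e^{-w_y/\e}$. For $|y|\le R$ and $\|v\|_y\le1$, Lemma \ref{lem-geom}(i) yields
\[
\log\int e^{\pm(g-g_0)\cdot v/\e}\,\nu_y(dg)=\frac{F_\e(y\pm v)-F_\e(y)\mp g_0\cdot v}\e\le C\ell.
\]
So the $k$-th moment and the $k$-th cumulant of $(g-g_0)\cdot v/\e$ are bounded by $C_k\ell^k$. These cumulants, multiplied by $\e$, are the derivatives in \eqref{F0} and \eqref{Fk}.

To prove \eqref{F2}, let $\|v\|_y=1$. We may assume that $|v|<1$, so that the second difference of $H$ equals $\e$. Replacing $v$ by $-v$ if necessary, $s_0:=H(y+v)-H(y)-g_0\cdot v\ge\e/2$. Take $g'\in\partial H(y+v)$ and put $s:=(g'-g_0)\cdot v\ge s_0$. Then $w_y(g')=s-s_0\le s$. Hence the convex set $G:=\{|g|\le1:w_y(g)\le\e\}$ contains
\[
g_0\quad\text{and}\quad g_1:=g_0+\frac\e{2s}(g'-g_0),\qquad\text{where }(g_1-g_0)\cdot v=\frac\e2.
\]
Shrink $G$ by the factor $\frac14$ towards a maximizer and towards a minimizer of $g\cdot v$ on $G$. This gives two subsets of volume $4^{-m}|G|$, between which $g\cdot v$ differs by at least $\e/4$. By convexity $\{|g|\le1:w_y(g)\le k\e\}\subset g_0+k(G-g_0)$ for $k\ge1$, so $\int e^{-w_y/\e}dg\le C|G|$. Both subsets therefore have $\nu_y$-measure at least $c$, and
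\[
\partial_v^2F_\e(y)=\e^{-1}\mathrm{Var}_{\nu_y}(g\cdot v)\ge c\e.
\]

The first bound in \eqref{count} follows from disjointness. The gradient of $\tilde F:=F_\e+\frac\e2|\cdot|^2$ maps $\bB(0,R)$ injectively into $\bB(0,2R)$, so $\int_{\bB(0,R)}\det D^2\tilde F\le CR^m$. On $y_j+c_0E(y_j)$, \eqref{F2} and Lemma \ref{lem-geom}(ii) give $\det D^2\tilde F\ge c\e^m|E(y_j)|^{-2}$. The second bound follows.
\end{proof}

\subsection{Quadratic variation in the local norm}

For $x\in\sX_m$ and a set of times $I$, define
\[
Q_H(\e;I):=\int_I\int_{\R^m}\|\Sigma_t^{1/2}v\|^2_{x_t,\e}\,\mathcal N(dv)\,dt,\qquad Q_H(\e):=Q_H(\e;[0,1])\le4\e^{-2},
\]
where $\mathcal N$ is the standard Gaussian law. The integrand is homogeneous of degree one in $\Sigma_t$, so this quantity is invariant under time changes. If $L$ is a chart at $(y,\e)$ and $\|x_t-y\|_{y,\e}\le\frac1{16}$, the integrand is comparable to $\tr(L\Sigma_tL^\top)$.

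\begin{prop}\label{prop-Q}
There are $q$ and $\La_0$, depending only on $m$, with the following property. For $x\in\sX_m$ and $\La\ge\La_0$, outside an event of probability at most $e^{-\La}$,
\[
Q_H(\e)\le\La^q\e^{-\ka_m}\qquad\text{for all }H\in\sH_m\text{ and }e^{-\La}\le\e\le1.
\]
\end{prop}

\begin{proof}
We use induction on $m$. Write $b\preceq b'$ if $b\le\La^Cb'$. Call an integer vector or matrix {\it moderate} if its entries are bounded by $e^{3\La}$. There are at most $e^{C\La}$ of these, and they include all the charts used below. For $G\in C^2(\R^m)$ define, path by path,
\begin{equation}\label{Ito}
\cI(G):=G(x_1)-G(x_0)-\int_0^1\nabla G(x_t)\cdot dA_t-\frac12\int_0^1D^2G(x_t):\Sigma_t\,dt.
\end{equation}
For deterministic $G$ this is a.s.\ the stochastic integral of $\nabla G(x)$ against $M$. The definition, however, makes sense for all $G$ at once.

\smallskip
{\it Step 1. The good event.} We claim that the following properties hold outside an event of probability at most $e^{C\La-c\La^2}\le e^{-\La}$.

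\smallskip
(E1) For every moderate vector $l$ and every interval $I$,
\[
\osc_I(l\cdot M)\le\La\big(\la l\cdot M\ra(I)+\La^{-4}\big)^{1/2}.
\]

(E2) For every moderate $m\times m$ matrix $L$, every $|z_0|\le e^{2\La}$ and every smooth $\phi$ supported in $\bB(z_0,1)$,
\[
|\cI(\phi\circ L)|\preceq\|\phi\|_{C^{m+3}}\Big(1+\int_0^1\1_{\{|Lx_t-z_0|\le4\}}\tr(L\Sigma_tL^\top)dt\Big)^{1/2}.
\]

(E3) Let $m\ge3$, and let $L'$ be a moderate $(m-1)\times m$ matrix. Denote by $Q'$ the quantity $Q$ for the process $L'M$. Then $Q'_h(1/K;I)\preceq K^{\ka_{m-1}}$ for all $h\in\sH_{m-1}$, all $1\le K\le e^\La$ and all intervals with $\tr\la L'M\ra(I)\le1$.

\smallskip
For (E1), write $l\cdot M$ as a time changed Brownian motion, run for a time at most $e^{C\La}$. On each interval $[s,t]$ with endpoints in $\La^{-4}\Z$, its oscillation exceeds $\frac\La2\sqrt{t-s}$ with probability at most $Ce^{-c\La^2}$. Take a union bound over $s,t,l$.

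For (E2), fix $L$ and a point $z_1$ such that $mz_1$ is moderate. Let $\chi$ be a smooth cutoff of fixed shape, equal to $1$ on $\bB(z_1,2)$ and supported in $\bB(z_1,3)$. Put $\phi_k(z):=\chi(z)e^{ik\cdot z}$ for $k\in\Z^m$, and
\[
\Theta:=\int_0^1\1_{\{|Lx_t-z_1|\le3\}}\tr(L\Sigma_tL^\top)dt\le e^{C\La}.
\]
The real and imaginary parts of $\cI(\phi_k\circ L)$ are stochastic integrals with quadratic variation at most $C(1+|k|)^2\Theta$. Apply the exponential martingale inequality on each dyadic range of $1+\Theta$. This gives
\[
\P\Big(|\cI(\phi_k\circ L)|>\La(1+|k|)^2(1+\Theta)^{1/2}\Big)\le C\La e^{-c\La^2(1+|k|)^2}.
\]
Discard these events for all $k,L,z_1$. Given $z_0$ and $\phi$, choose $z_1$ with $|z_1-z_0|\le\frac12$. The Fourier expansion on $z_1+(-\pi,\pi)^m$ gives $\phi=\sum_k\hat\phi_k\phi_k$ in $C^2$, with $|\hat\phi_k|\le C\|\phi\|_{C^{m+3}}(1+|k|)^{-m-3}$. Summing over $k$ proves (E2).

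For (E3), cut $L'M$ at the stopping times at which $\tr\la L'M\ra$ reaches an integer. There are at most $e^{C\La}$ pieces. After a translation, and a time change by this trace, each piece belongs to $\sX_{m-1}$. Apply the induction hypothesis to each piece with $\La^2$ in place of $\La$. The class $\sH_{m-1}$ is translation invariant, and at most two pieces contribute to $Q'_h(1/K;I)$. This proves (E3).

\smallskip
From now on we work on the good event, and the argument is deterministic. Fix $H$ and write $Q=Q_H$. By (E1), $|x_t|\le C\La$, so we use Lemma \ref{lem-smooth} with $R=\La^2$ and $\ell\le2\La$.

Fix a smooth $\chi:\R^m\to[0,1]$, equal to $1$ on $\bB(0,\frac12)$ and supported in $\bB(0,1)$. For a covering from Lemma \ref{lem-geom}(iv) at a level $\e'$, put
\[
\chi_j(y):=\chi(L_j(y-y_j)),\qquad\Theta_j:=\int_0^1\1_{O_j}(x_t)\tr(L_j\Sigma_tL_j^\top)dt.
\]
Note that $\{|L_j(y-y_j)|\le4\}\subset O_j$. By the bounded overlap,
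\begin{equation}\label{Theta}
\sum_j\Theta_j\le CQ(\e').
\end{equation}

{\it Step 2. Blocks.} Call $I=[s,t]$ an {\it $\e$-block} if $t-s\le\e/\La$ and $Q(\e;I)\le\La^{-4}$. Let $L$ be a chart at $(x_s,\e)$. We claim that
\begin{equation}\label{block}
\sup_{r\in I}\|x_r-x_s\|_{x_s,\e}\le C/\La,\qquad\tr\la LM\ra(I)\le C\La^{-4}.
\end{equation}
Indeed, until $\|x_r-x_s\|_{x_s,\e}$ reaches $\frac1{16}$, the quadratic variation of $LM$ increases by at most $C\La^{-4}$. By (E1), $LM$ then moves by at most $C/\La$. So does $LA$, since $|L|\le C/\e$. For large $\La$ the level $\frac1{16}$ is therefore not reached.

\smallskip
{\it Step 3. The case $m=2$.} Let $\e_k:=2^k\e$ for $0\le k\le k_0$, where $\e_{k_0}\in(\frac12,1]$, so that $k_0\le2\La$. Put $b:=\max_k\e_kQ(\e_k)<\infty$. By \eqref{F2}, \eqref{Fk} and \eqref{Ito},
\[
\e_kQ(\e_k)\preceq1+|\cI(F_{\e_k})|,\qquad|\cI(F_{\e_{k_0}})|\preceq1.
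\]
Fix $k<k_0$ and let $G:=F_{\e_k}-F_{\e_{k+1}}$. Cover the range of $x$ at the level $\e_k$. By \eqref{count} and the Cauchy--Schwarz inequality, the covering has $n\preceq1/\e_k$ points.

The functions $\tilde\chi_j:=\chi_j\prod_{i<j}(1-\chi_i)$ sum to one near the range of $x$. By Lemma \ref{lem-geom}, $\tilde\chi_j$ has bounded $C^{m+3}$ norm in the coordinates $z=L_jy$. By \eqref{norms}, \eqref{F0} and \eqref{Fk}, in these coordinates $\|\tilde\chi_jG\|_{C^{m+3}}\preceq\e_k$. Hence (E2) and \eqref{Theta} give
\[
|\cI(G)|\preceq\e_k\sum_j(1+\Theta_j)^{1/2}\le\e_k\sqrt{n\,(n+CQ(\e_k))}\preceq\sqrt{1+b}.
\]
Summing over $k$, we find $b\preceq\sqrt{1+b}$, and so $b\preceq1$. As $\ka_2=1$, this is the assertion for $m=2$.

\smallskip
{\it Step 4. Narrow blocks.} Let $m\ge3$ and $\ka:=\ka_m$, and let $K\le1/\e$ be a positive integer. Cut $[0,1]$ into $K\e$-blocks of duration at most $\tau:=\e^\ka K^{-2}\La^{-4}$. Taking each block as long as possible, their number is
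\begin{equation}\label{nblocks}
\preceq Q(K\e)+K^2\e^{-\ka}.
\end{equation}
Call a block $I=[s,t]$ {\it narrow} if $\lambda(x_s,K\e)\le\e^{-\ka/2}$, and {\it broad} otherwise. We claim that
\begin{equation}\label{narrow}
Q(\e;I)\preceq K^{\ka_{m-1}}\qquad\text{for each narrow block }I.
\end{equation}

Let $L$ be a chart at $(x_s,K\e)$, with last row $l$ and remaining rows $L'$. Since $|l|\le C\e^{-\ka/2}$,
\begin{equation}\label{lastrow}
K^2\la l\cdot M\ra(I)\le CK^2\e^{-\ka}\tau=C\La^{-4}.
\end{equation}
The vector $Kl$ is moderate, so (E1) gives $\osc_I(l\cdot M)\le C/(K\La)$. Also $\osc_I(LA)\le C\tau/\e\le C/(K\La)$. Consequently, for $r\in I$,
\begin{equation}\label{close}
|z_r-(z'_r,0)|\le\frac C{K\La},\qquad\text{where }z_r:=L(x_r-x_s),\quad z'_r:=L'(M_r-M_s).
\end{equation}

Take $g\in\partial H(x_s)$. By Lemma \ref{lem-geom}(i), the convex function
\[
z\mapsto\frac{H(x_s+L^{-1}z)-H(x_s)-g\cdot L^{-1}z}{K\e}
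\]
takes values in $[0,1]$ on $\bB(0,64)$. So on $\bB(0,3)$ it agrees with some $\tilde H\in\sH_m$. Let $h:=\tilde H(\cdot,0)\in\sH_{m-1}$. Since $|z_r|\le1$ by \eqref{block}, the definition of the norms gives the first inequality in
\[
\|v\|^H_{x_r,\e}\le\|Lv\|^{\tilde H}_{z_r,1/K}\le4\|Lv\|^{\tilde H}_{(z'_r,0),1/K}\le4\|L'v\|^h_{z'_r,1/K}+8K|l\cdot v|.
\]
The second inequality follows from \eqref{close}, \eqref{norms} and Lemma \ref{lem-geom}(ii). The third is the triangle inequality together with \eqref{norms}.

Now square and integrate over $I$. The first term is controlled by (E3), applied to a translate of $h$; its hypothesis holds by \eqref{block}. The second term is controlled by \eqref{lastrow}. This proves \eqref{narrow}.

\smallskip
{\it Step 5. Broad blocks.} Apply Lemma \ref{lem-geom}(iv), at the level $K\e$, to the set of starting points $x_s$ of the broad blocks. By \eqref{block}, during each broad block some $\chi_j(x_r)$ equals $1$. Each $E(y_j,K\e)$ lies in $\bB(0,\e^{\ka/2})$. So by \eqref{count} the number of points $y_j$ is
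\begin{equation}\label{nbroad}
\preceq\e^{m\ka/2-m}=\e^{-\ka}.
\end{equation}

Take $g_j\in\partial H(y_j)$ and set
\[
G_j(y):=F_\e(y)+\frac\e2|y-y_j|^2-H(y_j)-g_j\cdot(y-y_j).
\]
Use the coordinates $z=L_j(y-y_j)$. By Lemma \ref{lem-geom}(i) and \eqref{F0}, $|G_j|\preceq K\e$ for $|z|\le2$. By convexity, $|\nabla_zG_j|\preceq K\e$ for $|z|\le1$. By \eqref{Fk} and \eqref{norms}, $\|\chi_jG_j\|_{C^{m+3}}\preceq\e K^{m+3}$. In the original coordinates $|\nabla(\chi_jG_j)|\preceq1$, because $|L_j|\le C/(K\e)$.

Apply \eqref{Ito} to $\chi_jG_j$ and isolate the term $\chi_jD^2G_j:\Sigma$. Using (E2), we obtain
\[
\int_0^1\chi_j(x_t)\,D^2G_j(x_t):\Sigma_t\,dt\preceq K\e(1+\Theta_j)+\int_0^1\1_{O_j}(x_t)dt+\e K^{m+3}(1+\Theta_j)^{1/2}.
\]
By \eqref{F2} the left side is at least $c\e\,Q(\e;\{t:\chi_j(x_t)=1\})$. The last term is at most $K\e(1+\Theta_j)+\e K^{2m+5}$. Divide by $\e$ and sum over $j$, using \eqref{Theta}, \eqref{nbroad} and the bounded overlap. The total contribution of the broad blocks to $Q(\e)$ is then
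\begin{equation}\label{broad}
\preceq KQ(K\e)+\e^{-1}+K^{2m+5}\e^{-\ka}.
\end{equation}

{\it Step 6. Induction on scales.} Recall that $1\le\ka_{m-1}<\ka<2$. By \eqref{nblocks}, \eqref{narrow} and \eqref{broad}, there is $q_0$, depending only on $m$, such that
\[
\e^\ka Q(\e)\le\La^{q_0}K^{\ka_{m-1}-\ka}\,(K\e)^\ka Q(K\e)+\La^{q_0}K^{2m+5}
\]
whenever $e^{-\La}\le\e\le1/K$. Choose the least integer $K$ with $\La^{q_0}K^{\ka_{m-1}-\ka}\le\frac12$, so that $K\preceq1$. For $\e>1/K$ we have $Q(\e)\le4K^2$. Iterating the displayed inequality yields $\e^\ka Q(\e)\le4K^2+2\La^{q_0}K^{2m+5}\preceq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-S} for $m\ge2$]
Let $\ka:=\ka_m$ and $\La\ge\La_0\vee\log N$, and work on the good event above. For any $y$ and $v$,
\[
D_H(y+v,y)\le H(y+v)+H(y-v)-2H(y).
\]
So if $D_i:=D_H(x_{t_{i+1}},x_{t_i})>\e$, then $\|x_{t_{i+1}}-x_{t_i}\|_{x_{t_i},\e}>1$. By \eqref{block}, this step is not an $\e$-block. Hence, for $1/N\le\e\le1$,
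\[
\#\{i:D_i>\e\}\le\La^4Q_H(\e)+\La/\e\preceq\e^{-\ka}.
\]
Also $D_i\le C\La$ for every $i$. With $\e_N:=N^{-1/\ka}$ we get, for all $H\in\sH_m$,
\[
\sum_iD_i\le N\e_N+\int_{\e_N}^{C\La}\#\{i:D_i>\e\}\,d\e\preceq N^{1-1/\ka}=N^{\frac12-\frac1m}.
\]
Thus $\P(S_\pi(x)>\La^qN^{1/2-1/m})\le e^{-\La}$ for all $\La\ge\La_0\vee\log N$, with $q$ depending only on $m$. Integrating this tail bound completes the proof.
\end{proof}

\begin{rem}
Theorems \ref{thm-upper} and \ref{thm-lower} determine the power of $N$ in every dimension, but they leave a logarithmic gap. In particular, we do not know whether $\sqrt{\log N}$ is the exact worst case for $d'=3$. The costs in \S4 depend on the past of $B$, and we make no claim of divergence for Markovian data.
\end{rem}

\end{document}
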